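# Learning Without Bias: Least Squares Preserves the Mean Only for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail, Nicholson and Abu-Mostafa analyze learning systems that are *mean preserving*: zero-mean noise in the labels does not change the learned function on average. We ask which learning models have this property when they are fitted by least squares. For connected models the answer is complete, and it needs no smoothness, convexity or parametrization. If the mean fit does not depend on the noise variances, then the model is linear and any regularizer is quadratic. Without a regularizer, the only disconnected exceptions are discrete families of parallel linear models. Linearity is also forced by white Gaussian noise, for all models definable in an o-minimal structure. For semialgebraic or scale-invariant models a single noise level suffices. In particular, a one-hidden-layer network fitted by least squares is unbiased exactly when it can fit every set of labels.

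**Keywords:** Learning, Noise, Bias, Nonlinear Least Squares, Regularization, Metric Projection, Neural Networks.

## 1 Introduction

When a linear model is fitted to noisy labels, the effect of the noise averages out. Repeating the experiment and averaging the fits recovers the fit to the clean labels.

Magdon-Ismail, Nicholson and Abu-Mostafa [1] take this property as one of two conditions defining a *stable* learning system, and they bound the effect of noise on the test error of such systems. On experimental grounds they count neural networks trained on the squared error as stable, and they expect the same of regularized training. The condition would thus seem to hold well beyond linear models.

We determine how far it holds when the training error is minimized exactly. A nonlinear model could conceivably have a shape for which the effects of the noise cancel at every target. Disconnected models of this kind exist: rounding to the nearest integer is an unbiased estimate of an integer. We show that no connected model has such a shape, and that no regularizer can produce the cancellation.

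Section 2 explains why the classical theory of bias does not settle the question. Section 3 states the results, and Section 4 applies them to neural networks. Section 5 compares them with earlier work. The appendix contains the definitions and proofs.

## 2 Bias in Nonlinear Regression

Suppose that the fitted values available to a model form a smooth submanifold of $\mathbf R^N$, and that the noise is white Gaussian with small variance $\sigma^2$. The bias of the least squares fit is then

$$\tfrac12\sigma^2 H+o(\sigma^2),$$

where $H$ is the trace of the second fundamental form at the target [2], [3], [4].

This proves that many models are biased, but it does not identify the unbiased ones. The leading term vanishes on every minimal submanifold, such as a helicoid. For a finite union of subspaces, the bias at a typical target vanishes to all orders in $\sigma$. At a fixed noise level, distant parts of the model contribute as well, and they might offset the local curvature.

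A second obstruction is an extreme point of the model, at which the errors cannot average to zero [5]. A network with adjustable output weights is a union of lines, so it has no extreme points.

Can some curved, singular or regularized model escape both obstructions? Can one be tuned to be unbiased at a single known noise level? To answer these questions we need global arguments.

## 3 Models That Preserve the Mean

### 3.1 The Learning Problem

Fix inputs $\mathbf x_1,\dots,\mathbf x_N$ and a nonempty learning model $\mathcal H$. The squared error depends on $\mathcal H$ only through

$$M=\text{closure of }\{(g(\mathbf x_1),\dots,g(\mathbf x_N)):g\in\mathcal H\}\subseteq\mathbf R^N .$$

We also call $M$ the model, and we call it *linear* if it is an affine subspace. A *regularizer* is a lower semicontinuous function $\Omega:M\to[0,\infty]$ that is finite on a dense subset of $M$. The fit to labels $y$ is

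$$P(y)=\operatorname*{arg\,min}_{a\in M}\ \tfrac12|y-a|^2+\Omega(a). \tag{1}$$

A minimizer always exists, and it is unique for almost every $y$.

A finite nonnegative penalty on parameters, such as weight decay, is included. Assign to each vector of fitted values the infimum of the penalties that produce it, and let $\Omega$ be the lower semicontinuous envelope. For almost every $y$, the fitted values along any minimizing sequence of parameters then converge to $P(y)$.

The labels are $y=\theta+\epsilon$, with target $\theta\in M$. In [1] the $\epsilon_i$ may be any independent zero-mean variables, with unequal variances allowed. We need only one of the following smaller families.

* **(N1)** The $\epsilon_i$ are independent centered Gaussians, and their vector of variances ranges over some nonempty open subset of $(0,\infty)^N$.
* **(N2)** The $\epsilon_i$ are independent and identically distributed, and their law ranges over finite mixtures of centered nondegenerate Gaussians.

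**Definition 3.1** *The fit is* mean preserving on the model *if, for one of these families and every $\theta\in M$, the mean $\mathbb E P(\theta+\epsilon)$ is the same for all noise laws in the family.*

The condition in [1, Definition A.2], applied to targets in $\mathcal H$, implies this one. By continuity, a dense set of targets is enough. We require nothing at new inputs, and nothing of targets outside $M$, which is typically a set of measure zero.

### 3.2 Noise of Varying Size

**Theorem 3.2** *Let $M$ be connected and let $\Omega$ be any regularizer. The fit is mean preserving on the model if and only if $M$ is linear and $\Omega$ is a convex polynomial of degree at most two on $M$.*

Thus ordinary linear regression and generalized ridge regression are the only examples.

The main step of the proof is as follows. Mean preservation forces the average of $P(\theta+y)$ over finitely many symmetries of the noise to be constant in $y$. Differentiating along the model writes a constant as a finite sum of *positive* measures. These cannot cancel, so each has a bounded density. Hence $P$ has no jumps, even far from the model, and this forces $M$ to be convex.

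Without regularization we can drop connectedness.

**Theorem 3.3** *Let $\Omega=0$. If the fit is mean preserving on the model, then $M=V+\Lambda$, where $V$ is a linear subspace and $\Lambda\subseteq V^\perp$ is either one point or an infinite closed discrete set.*

The discrete factor does occur. If $M$ is a closed subgroup, such as $\mathbf R^k\times\mathbf Z^{N-k}$, then $P(\theta+y)-\theta$ is odd in $y$ almost everywhere. Its mean is therefore zero in both noise families.

### 3.3 White Noise

Now let $\Omega=0$ and let $Z$ be a standard Gaussian vector. We call $M$ *unbiased at level $\sigma>0$* if

$$\mathbb E P(\theta+\sigma Z)=\theta\qquad\text{for all }\theta\in M. \tag{2}$$

**Theorem 3.4** *Suppose that $M$ is unbiased at every level in some open interval. Then $\operatorname{dist}(y,M)=o(|y|)$ as $y\to\infty$ in the affine hull of $M$. If $M$ is also definable in an o-minimal structure, then it is linear.*

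*If $M$ is a cone, meaning that $\lambda M=M$ for all $\lambda>0$, then unbiasedness at one level implies that it is linear.*

The definable models include all those built from finitely many parameters using arithmetic, inequalities, exponentials and logarithms [6], [7]. When only arithmetic and inequalities are used, one noise level is always enough.

**Theorem 3.5** *A semialgebraic model that is unbiased at one level is linear.*

This covers rational regression, low-rank matrices and tensors, and ReLU networks of any depth with any polynomial constraints on their weights.

The proof compares training errors. An unbiased semialgebraic model has arbitrarily large, almost flat pieces, on which its expected training error equals that of a linear model. A Poincaré inequality shows that any remaining curvature would make this error strictly smaller.

## 4 Application to Neural Networks

Consider networks on $\mathbf R^d$ with $m\ge1$ hidden units,

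$$g(\mathbf x)=c_0+\sum_{j=1}^m c_j\,\rho(\mathbf w_j\cdot\mathbf x+b_j),$$

where $\rho$ is continuous and not a polynomial. Let the $N$ inputs be distinct.

**Corollary 4.1**

*(a) At any given level, the model is unbiased if and only if $M=\mathbf R^N$.*

*(b) If $M\ne\mathbf R^N$, no regularizer makes the fit mean preserving on the model.*

*(c) If $M\neq\mathbf R^N$, there are $\theta\in M$ and $\beta\ne0$ such that, for every $\sigma$, the unregularized fit has bias exactly $\sigma\beta$ at target $\sigma\theta$ and level $\sigma$.*

*(d) If $\rho=\tanh$ and $N>m(d+2)+1$, then at each level the unregularized fit is biased for almost every choice of the target's weights.*

The condition $M=\mathbf R^N$ says that the network can reproduce any labels, noise included, to any accuracy. Part (d) applies to the 2-3-1 architecture of [1], with tanh units, as soon as $N\ge14$. Part (c) qualifies the argument in [1] that small noise has no first-order effect on the mean. That conclusion holds at a fixed smooth point of the model, but not uniformly over targets near zero.

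## 5 Conclusion

Among connected models fitted by regularized least squares, mean preservation characterizes linear and ridge regression.

The closest earlier results are of two kinds. Box [2], Bates and Watts [3], and Cook and Tsai [4] give local approximations to the bias in smooth models. Our statements are exact and allow singular models. Somekh-Baruch, Leshem and Saligrama [5] rule out every unbiased estimator with values in the model, but they require an extreme point and leave aside sets such as unions of hyperplanes. The recent account in [8] has the same restriction. Our results concern least squares and need no extreme point. Particular cases, such as sparse vectors [9], were already known to be biased. We know of no earlier classification.

Several of our tools come from elsewhere. The convex potential of the nearest-point map goes back to Asplund [10], and Hansen and Sokol [11] used the positivity of its distributional Hessian to study degrees of freedom. Lemma B.1(a) is a completeness argument in the manner of Halmos [12], and it resembles the balance law for stationary critical points of the heat flow [13]. Differentiating along tangent directions is familiar from constrained Cramér–Rao bounds [8]. Lemma B.2 is a standard extension of the Bunt–Motzkin theorem, and Lemma B.3 is essentially the argument of [5]. The point selection in the proof of Theorem 3.5 is a common device in minimal surface theory.

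The results concern global minimizers and exact means. They do not cover gradient descent stopped elsewhere, and they do not contradict the approximate behavior measured in [1]. Some restriction on the algorithm is necessary, since $(y_1,y_2,y_3)\mapsto(y_1,y_2,y_1y_2)$ is a mean-preserving rule for a saddle surface. We also leave one case open. We do not know whether connectedness can replace definability in Theorem 3.4.

## 6 Appendix

## A Definitions

Let $h(a)=\frac12|a|^2+\Omega(a)$ on $M$, and $h=\infty$ elsewhere. Its convex conjugate

$$\varphi(y)=h^*(y)=\max_a\,\{a\cdot y-h(a)\}$$

is finite. The maximizers are the solutions of (1), and each is a subgradient of $\varphi$ at $y$. Hence $P=\nabla\varphi$ almost everywhere. Comparison with a fixed point of finite penalty gives $|P(y)|\le C(1+|y|)$. If $\Omega=0$, then

$$|P(y)-\theta|\le2|y-\theta|\qquad(\theta\in M). \tag{3}$$

**Definition A.1** *A unit vector $v$ is a* tangent direction *of a set $Y$ if $v=\lim(x_n-x)/|x_n-x|$ for some $x\in Y$ and $x_n\in Y\setminus\{x\}$ with $x_n\to x$.*

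**Definition A.2** *For nonempty closed sets, $M_n\to M'$ means that $\operatorname{dist}(\cdot,M_n)\to\operatorname{dist}(\cdot,M')$ locally uniformly.*

By the Arzelà–Ascoli theorem, any sequence of closed sets containing $0$ has a convergent subsequence. Besides basic convex analysis [14], we use the following facts.

* **(F1)** Convolution with a Gaussian density is injective on functions of polynomial growth, up to null sets. The result extends to an entire function.
* **(F2)** The zero set of a real analytic function is a countable union of connected smooth submanifolds [15].
* **(F3)** In an o-minimal expansion of the real field, $\dim(\overline S\setminus S)<\dim S$ for every nonempty definable $S$. Definable maps do not increase dimension. A definable subset of $\mathbf R^N$ has dimension $N$ exactly when it has interior [6].
* **(F4)** Sets described by first-order formulas over the real field are semialgebraic, by quantifier elimination. A semialgebraic set is a finite union of connected smooth submanifolds. If it is unbounded, it contains a semialgebraic curve $c(t)$ with $|c(t)|=t$ for large $t$. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity [16].

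## B Proofs of Results

Fix a noise family. Let $G$ be the group of coordinate sign changes for (N1), and the group of signed permutations for (N2). Let $Y$ be the set of all $x\in\mathbf R^N$ at which $\mathbb EP(x+\epsilon)$ is the same throughout the family. Mean preservation on the model says that $M\subseteq Y$.

**Lemma B.1**

*(a) $x\in Y$ if and only if $|G|^{-1}\sum_{O\in G}P(x+Oy)$ is almost everywhere constant in $y$.*

*(b) If $v$ is a tangent direction of $Y$, then the restriction of $\varphi$ to every line parallel to $v$ is differentiable.*

PROOF: (a) The noise laws have $G$-invariant densities, which proves sufficiency. Conversely, let $x\in Y$, and let $Q(y)$ be the stated average minus the common mean. Then $Q$ is $G$-invariant, and $\mathbb EQ(\epsilon)=0$ throughout the family.

For (N1) this gives

$$\int Q(y)\exp\Big(-\sum_i\lambda_iy_i^2\Big)\,dy=0 \tag{4}$$

on an open set of $\lambda$, and so on all of $(0,\infty)^N$ by analyticity. The function $Q$ is even in each coordinate. After the substitution $t_i=y_i^2$, uniqueness of the Laplace transform gives $Q=0$ almost everywhere.

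For (N2), take any centered Gaussian densities $\gamma_1,\dots,\gamma_N$. The expression

$$\int Q(y)\prod_i\Big(\sum_jw_j\gamma_j(y_i)\Big)dy$$

is a homogeneous polynomial in $w$ that vanishes on the simplex, hence everywhere. By permutation invariance, its coefficient of $w_1\cdots w_N$ is $N!\int Q(y)\prod_i\gamma_i(y_i)\,dy$. So (4) holds again.

(b) The constant in (a) equals $\bar P(x)=\mathbb EP(x+Z)$, which is smooth on $\mathbf R^N$. For a smooth, compactly supported $\eta\ge0$, we therefore have

$$\sum_{O\in G}\int(\partial_v\varphi)(x+Oy)\,\eta(y)\,dy=|G|\;v\cdot\bar P(x)\int\eta\qquad(x\in Y).$$

Both sides are smooth functions of $x\in\mathbf R^N$. Their derivatives along $v$ agree at a point $x$ where $v$ is tangent to $Y$. Since $\varphi$ is convex, $\mu=\partial_v^2\varphi$ is a positive measure, and we obtain

$$\sum_{O\in G}\int\eta\big(O^{-1}(z-x)\big)\,\mu(dz)=C\int\eta,\qquad C=|G|\;v\cdot D\bar P(x)v .$$

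Every term on the left is nonnegative. Keeping only $O=I$ shows that $\mu\le C\,dz$ on all of $\mathbf R^N$. By mollification, $\varphi(y+tv)-Ct^2/2$ is concave in $t$ for every $y$. As $\varphi(y+tv)$ is convex in $t$, its left and right derivatives coincide. ■

**Lemma B.2** *Let $f$ be lower semicontinuous on a Euclidean space, with $f\not\equiv\infty$ and $f(a)\ge\frac12|a|^2$. Suppose that $f^*$ is differentiable. Let $U$ be the relative interior of the convex hull of $\{f<\infty\}$. Then $U$ lies in the range of $\nabla f^*$, and $f=f^{**}$ on $U$. In particular, $f$ is finite and continuous on $U$.*

PROOF: The set $U$ is also the relative interior of the domain of $f^{**}$. So $f^{**}$ has a subgradient $x$ at each $a\in U$, which means that $a=\nabla f^*(x)$. The maximum defining $f^*(x)$ is attained. Every maximizer is a subgradient of $f^*$ at $x$, and therefore equals $a$. Hence $f(a)=a\cdot x-f^*(x)=f^{**}(a)$. ■

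PROOF OF THEOREM 3.2: If $M$ is linear and $\Omega$ is a convex quadratic, then $P$ is affine and preserves the mean.

For the converse, translate so that $0\in M$, and put $W=\operatorname{span}M$. The function $\varphi$ depends only on the projection of its argument onto $W$. So its subgradients lie in $W$, and $Y$ is invariant under translation by $W^\perp$.

By (F1), $Y$ is the common zero set of a family of entire functions that are real on $\mathbf R^N$. Countably many of them, $F_j$, suffice. For rapidly decreasing $c_j>0$, the sum $\sum c_jF_j^2$ is entire and has real zero set $Y$. Thus (F2) applies to $Y$.

Let $\ell$ be a linear functional that vanishes on all tangent directions of $Y$. It is constant on each connected submanifold in $Y$, so it takes countably many values on $Y$. Since $M\subseteq Y$ is connected and contains $0$, we get $\ell=0$ on $M$. Hence the span of the tangent directions contains $W$.

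By Lemma B.1(b), the difference of two subgradients of $\varphi$ at any point is orthogonal to $W$. It also lies in $W$, so it is zero. Thus $\varphi$ is differentiable and $P=\nabla\varphi$ is continuous.

Lemma B.2, applied to $h$ on $W$, shows that the range of $P$ contains a nonempty open subset of $W$. So does $M$. Then $Y$ has interior in $\mathbf R^N$, and analyticity gives $Y=\mathbf R^N$.

By Lemma B.1(a), $\mathbb EP(x+\sigma Z)$ is now independent of $\sigma$ for every $x$. Letting $\sigma\to0$ shows that it equals $P(x)$. The heat equation implies that $P$ is harmonic. Since $P$ has linear growth, it is affine.

The range of $P$ is an affine subspace that lies in $M$ and contains an open subset of $W$. Hence $M=W$. Also, $\varphi|_W$ is quadratic with positive definite Hessian. The convex hull of $\{h<\infty\}$ is dense in $W$ and so equals $W$. Lemma B.2 now gives $h=(\varphi|_W)^*$ throughout $W$. Therefore $\Omega$ is a polynomial of degree at most two, and it is convex because it is nonnegative. ■

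From here on $\Omega=0$, except in Corollary 4.1(b).

**Lemma B.3** *If $M$ is unbiased at some level, then every linear functional that attains its minimum on $M$ is constant on $M$.*

PROOF: Suppose that $\ell$ attains its minimum at $\theta$. Then $\ell(P(\theta+\sigma Z))-\ell(\theta)$ is nonnegative and has mean zero. So $\ell\circ P=\ell(\theta)$ almost everywhere. Approach any point of $M$ through this set of full measure and use (3). ■

PROOF OF THEOREM 3.3: By (3), the constant in Lemma B.1(a) at $\theta\in M$ is $\theta$. So $M$ is unbiased at every level.

Let $V$ be the span of the tangent directions of $M$. Write points as $(a,s)\in V\times V^\perp$, and set

$$M_a=\{s:(a,s)\in M\},\qquad e_s(a)=\operatorname{dist}(s,M_a),\qquad f_s(a)=\tfrac12|a|^2+\tfrac12e_s(a)^2,$$

with $e_s(a)=\infty$ when $M_a$ is empty. Since $M$ is closed, $f_s$ is lower semicontinuous. Its conjugate on $V$ is $f_s^*(x)=\varphi(x,s)-\frac12|s|^2$, which is differentiable by Lemma B.1(b).

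Each $f_s$ is finite exactly on the projection $U$ of $M$ onto $V$. The affine hull of $U$ is $V$, because every tangent direction is a limit of multiples of differences of points of $U$. By Lemma B.3, no point of $U$ lies on the boundary of its convex hull. By Lemma B.2, $U$ contains the interior of that hull. So $U$ is open and convex, and every $e_s$ is continuous on $U$.

Fix $s$ and $a\in U$, and let $c\in M_a$ be nearest to $s$. For $a'\to a$, let $c'\in M_{a'}$ be nearest to $c$. Continuity of $e_c$ gives $c'\to c$. All tangent directions of $M$ lie in $V$, so $|c'-c|=o(|a'-a|)$. Consequently

$$e_s(a')\le e_s(a)+o(|a'-a|).$$

A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing. Applying this in both directions along segments shows that $e_s$ is constant on $U$.

This holds for every $s$, so all the fibers $M_a$, $a\in U$, equal one closed set $\Lambda$. Since $M=U\times\Lambda$ is closed, $U=V$. An accumulation point of $\Lambda$ would give a tangent direction in $V^\perp$, so $\Lambda$ is discrete. If $\Lambda$ is finite, Lemma B.3 shows that it is one point. ■

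For white noise, define

$$q(y)=\tfrac12\operatorname{dist}(y,M)^2=\tfrac12|y|^2-\varphi(y),\qquad u_\sigma(x)=\mathbb E\,q(x+\sigma Z).$$

Thus $u_\sigma$ is the expected training error, and

$$\nabla u_\sigma(x)=x-\mathbb EP(x+\sigma Z),\qquad \partial_\sigma u_\sigma=\sigma\Delta u_\sigma. \tag{5}$$

Unbiasedness at level $\sigma$ says that $\nabla u_\sigma=0$ on $M$.

**Lemma B.4** *If $0\in M_n$ and $M_n\to M'$, then the corresponding functions $u_\sigma$ converge locally uniformly, with all derivatives. If each $M_n$ is unbiased at level $\sigma$, so is $M'$.*

PROOF: The functions $q$ converge pointwise and are bounded by $\frac12|y|^2$. Put the derivatives on the Gaussian density and use dominated convergence. The last assertion follows because every point of $M'$ is a limit of points of $M_n$. ■

PROOF OF THEOREM 3.4: Noise orthogonal to the affine hull of $M$ does not affect $P$. We may therefore assume that $0\in M$ and that $M$ spans $\mathbf R^N$. The left side of (2) is analytic in $\sigma>0$, so $M$ is unbiased at all levels. So is every dilate of $M$.

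Let $\lambda_n\to\infty$ and $M/\lambda_n\to M'$. Write $u_\sigma^n$ and $u'_\sigma$ for the training errors of these sets. For $\theta\in M$,

$$0=\lambda_n\big(\nabla u^n_\sigma(\theta/\lambda_n)-\nabla u^n_\sigma(0)\big)\longrightarrow D^2u'_\sigma(0)\,\theta .$$

These vectors $\theta$ span $\mathbf R^N$, so $D^2u'_\sigma(0)=0$ for every $\sigma$. By (5), $u'_\sigma(0)$ does not depend on $\sigma$. It lies between $0$ and $N\sigma^2/2$, so it is zero. Hence $M'=\mathbf R^N$. It follows that $M/\lambda\to\mathbf R^N$ as $\lambda\to\infty$, which is the first assertion.

If $M$ is a cone, scaling turns unbiasedness at one level into unbiasedness at all levels. Since $M/\lambda=M$, we get $M=\mathbf R^N$.

If $M$ is definable, consider $S=\{(t\theta,t):\theta\in M,\ t>0\}$. It has dimension $\dim M+1$, and $\overline S\setminus S$ contains $\mathbf R^N\times\{0\}$. By (F3), $M$ has interior. The analytic function $\nabla u_\sigma$ then vanishes everywhere. By (F1), $q$ is constant, hence zero, and $M=\mathbf R^N$. ■

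PROOF OF THEOREM 3.5: Rescale so that $\sigma=1$, and write $u=u_1$. Since $\nabla u=0$ on $M$, (F4) shows that $u$ takes finitely many values on $M$. With Lemma B.4, this gives:

> $(\ast)$ If $\theta_n\in M$ and the sets $M-\theta_n$, after orthogonal changes of coordinates, converge to a subspace of codimension $p$, then $u(\theta_n)=p/2$ for all large $n$.

*Step 1: some translates of $M$ converge to a subspace.*

Consider all semialgebraic limits of sequences $M-\theta_n$ with $\theta_n\in M$. Constant sequences are allowed. Choose such a limit $M'$ and a subspace $L$ with $M'+L=M'$, so that $\dim L$ is as large as possible.

Suppose that $M'\cap L^\perp$ is unbounded, and take a curve $c(t)$ in it as in (F4). Its Puiseux expansion shows that $c'(t)$ tends to a unit vector $v\in L^\perp$. For each $y$, the function $\operatorname{dist}(c(t)+y,M')$ is bounded and semialgebraic in $t$, so it converges. Hence $M'-c(t)$ converges to a set $M''$, which is semialgebraic by quantifier elimination.

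A diagonal argument shows that $M''$ is again a limit of translates of the permitted kind. It is invariant under $L$. It is also invariant under $\mathbf Rv$, because $c(t+b)-c(t)\to bv$ for each real $b$. This contradicts maximality.

So $M'\cap L^\perp$ is compact, and Lemmas B.3 and B.4 show that it equals $\{0\}$. We have found $\theta_n\in M$ with $M-\theta_n\to L$. Put $k=\dim L$ and $p=N-k$.

If $p=0$, then $(\ast)$ gives $u(\theta_n)=0$, so $M=\mathbf R^N$. If $k=0$, then $(\ast)$ forces equality in $q(\theta_n+y)\le\frac12|y|^2$ for all $y$, so $M$ is a point. Assume from now on that $k,p\ge1$. Write coordinates as $(z,s)\in\mathbf R^k\times\mathbf R^p$, and use Hilbert–Schmidt norms for derivatives.

*Step 2: $M$ has large, almost flat pieces.*

For $R>1$, call $\theta\in M$ *$R$-flat* if the following holds in some orthonormal coordinates centered at $\theta$. The set $M\cap\{|z|<R,\ |s|<R\}$ is the graph of a $C^2$ map $\psi$ on $\{|z|<R\}$, and

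$$|\psi|,\ |D\psi|,\ |D^2\psi|\le1/R.$$

We claim that $R$-flat points exist for every $R$.

Take $L=\{s=0\}$ and fix $T>0$. By Lemma B.4, $u(\theta_n+\cdot)\to\frac12(|s|^2+p)$ locally uniformly with all derivatives. For large $n$, the implicit function theorem shows that the zeros of $\nabla_su(\theta_n+\cdot)$ in $\{|z|,|s|<T\}$ form the graph of a smooth map $\psi_n$, with $\psi_n\to0$ in $C^2$. In this cylinder, $M-\theta_n$ is therefore the part of that graph over some set $S_n\subseteq\{|z|<T\}$.

The sets $S_n$ are projections of $(M-\theta_n)\cap\{|z|,|s|<T\}$, so they belong to one semialgebraic family. By quantifier elimination, the boundary of each lies in the zero set of a nonzero polynomial whose degree is bounded independently of $n$ and $T$.

There is $c_0\in(0,\frac12]$ such that every nonzero polynomial within this degree bound has no zeros on some ball of radius $c_0$ inside the unit ball. This follows from compactness of the unit sphere in the space of coefficients. After scaling, some ball of radius $c_0T$ in $\{|z|<T\}$ either lies in $S_n$ or misses $S_n$. It cannot miss $S_n$ for large $n$, because $M-\theta_n\to L$. With $T=R/c_0$, the point above its center is $R$-flat for large $n$. This proves the claim.

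Let $\kappa(R)$ be the supremum of $|D^2\psi(0)|$ over all $R$-flat points and all coordinates as in the definition. This function has a first-order definition, so it is semialgebraic. Hence either $\kappa(R_0)=0$ for some $R_0$, or there is $\alpha$ such that $\kappa(R)>R^{-\alpha}$ for all large $R$.

*Step 3: in the first case, $M$ is linear.*

Take an $R$-flat point $\theta$, with $R\ge4R_0$ so large that $u(\theta)=p/2$. This is possible by $(\ast)$. The points above $\{|z|<R/2\}$ are $R_0$-flat in the translated coordinates, so $D^2\psi=0$ there. Thus $M$ contains a neighborhood of $\theta$ in a $k$-plane.

Choose coordinates in which $\theta=0$ and this plane is $\{s=0\}$. The function $u$ is constant on an open piece of the plane, so by analyticity $u(z,0)=p/2$ for all $z$. Let $w(z)=\mathbb E\,q(z,Z_p)$, where $Z_p$ is standard Gaussian in $\mathbf R^p$. The Gaussian convolution of $w$ is $u(\cdot,0)$. By (F1), $w\equiv p/2$.

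Now $q(0,s)\le\frac12|s|^2$, and the two sides have equal Gaussian means. They are therefore equal for every $s$. For any $(a,c)\in M$ this gives

$$|a|^2+|s-c|^2\ge|s|^2\qquad\text{for all }s,$$

which forces $c=0$. So $M$ lies in the plane, and $w(z)=p/2+q(z,0)$. Hence $q(z,0)=0$ for all $z$, and $M$ is the whole plane.

*Step 4: the second case is impossible.*

All limits in this step are as $R\to\infty$. Let $A$ denote the norm of the second fundamental form of $M$, where it is defined. Take an $R$-flat point $\theta_0$ with $A(\theta_0)\ge\frac12R^{-\alpha}$. Let $\theta$ maximize $A(\theta)e^{-|\theta-\theta_0|}$ over $M\cap\{|\theta-\theta_0|\le R/2\}$, and put $\delta=A(\theta)$. Then

$$\tfrac12R^{-\alpha}\le\delta=O(1/R),\qquad|\theta-\theta_0|=O(\log R).$$

Moreover, $A(\theta')\le\delta e^{|\theta'-\theta|}$ for all $\theta'\in M$ within distance $R/4$ of $\theta$.

Center the coordinates at $\theta$ and rotate them, by an angle $O(1/R)$, so that the tangent plane is $\{s=0\}$. In $\{|z|,|s|<R/10\}$, the model is the graph of a map, again called $\psi$, with slope $O(1/R)$ and

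$$\psi(0)=0,\quad D\psi(0)=0,\quad|D^2\psi(0)|=\delta,\quad|D^2\psi(z)|\le2\delta e^{2|z|}. \tag{6}$$

By $(\ast)$, $u(0)=p/2$ for large $R$. By (6), along a subsequence, $\psi/\delta$ converges locally in $C^1$ to a map $\Gamma$ with $\Gamma(0)=0$. Also, $|\psi|/\delta$ and $|D\psi|/\delta$ are bounded by $Ce^{2|z|}$.

Put $r=(\log(1/\delta))^{2/3}$. Then $r\to\infty$, and $r=o(R)$ by the lower bound on $\delta$. For every fixed $C$,

$$e^{Cr}=\delta^{-o(1)},\qquad\int_{|y|>r}e^{C|y|-|y|^2/2}\,dy=o(\delta^3). \tag{7}$$

Write $O^*(\delta^j)$ for a quantity uniformly bounded by $\delta^{j-o(1)}$. On $\{|z|\le2r\}$, each of $\psi$, $D\psi$ and $D^2\psi$ is $O^*(\delta)$.

Let $y=(z,s)$ with $|y|\le r$. By (3), a nearest point of $M$ has the form $(z',\psi(z'))$ with $|z'|\le2r$. Stationarity gives $z'-z=D\psi(z')^T(s-\psi(z'))$. With $\xi=D\psi(z)^Ts$, it follows that

$$z'-z=\xi+O^*(\delta^2),\qquad\psi(z')=\psi(z)+D\psi(z)\xi+O^*(\delta^3).$$

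Substituting into $2q=|z'-z|^2+|s-\psi(z')|^2$ yields

$$q(z,s)=\tfrac12|s|^2-s\cdot\psi(z)+\tfrac12|\psi(z)|^2-\tfrac12|D\psi(z)^Ts|^2+O^*(\delta^3). \tag{8}$$

We use (8) twice. First, integrate it against the Gaussian density. The term $s\cdot\psi(z)$ is odd in $s$, and the region $|y|>r$ is negligible by (7). With $Z_k$ standard Gaussian in $\mathbf R^k$, dominated convergence gives

$$u(0)=\frac p2+\frac{\delta^2}2\Big(\mathbb E|\Gamma(Z_k)|^2-\mathbb E|D\Gamma(Z_k)|^2\Big)+o(\delta^2).$$

Since $u(0)=p/2$,

$$\mathbb E|\Gamma(Z_k)|^2=\mathbb E|D\Gamma(Z_k)|^2. \tag{9}$$

Second, (8) shows that $(q-\frac12|s|^2)/\delta\to-s\cdot\Gamma(z)$ pointwise. This quotient is bounded in absolute value by $Ce^{3|y|}$ for $|y|\le r$, and by $|y|^2/\delta$ elsewhere. Convolve with the Gaussian density, differentiate in $s$, and use (7). We obtain

$$F(z,s):=\frac{s-\nabla_su(z,s)}\delta\longrightarrow\bar\Gamma(z):=\mathbb E\,\Gamma(z+Z_k),$$

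locally uniformly with all derivatives.

Unbiasedness gives $\psi(z)/\delta=F(z,\psi(z))$. Since $\psi\to0$ locally in $C^2$, we conclude that $\psi/\delta\to\bar\Gamma$ locally in $C^2$. Therefore $\Gamma=\bar\Gamma$, and

$$\mathbb E\,\Gamma(Z_k)=\Gamma(0)=0,\qquad|D^2\Gamma(0)|=1 .$$

Let $\Gamma_j$ be the component of $\Gamma$ of Hermite degree $j$. We have $\Gamma_0=0$, so (9) reads

$$\sum_{j\ge1}(j-1)\,\mathbb E|\Gamma_j(Z_k)|^2=0.$$

This is the equality case of the Gaussian Poincaré inequality, and it forces $\Gamma$ to be linear. That contradicts $|D^2\Gamma(0)|=1$. ■

PROOF OF COROLLARY 4.1: Scaling the output weights shows that $M$ is a closed cone, so it is connected. For continuous nonpolynomial $\rho$, a network with $N$ hidden units can interpolate any values at $N$ distinct inputs [17, Theorem 5.1]. Hence the outputs of single units span $\mathbf R^N$, and $M$ is linear only if $M=\mathbf R^N$. Parts (a) and (b) now follow from Theorems 3.4 and 3.2.

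For (c), choose $\theta$ with bias $\beta\ne0$ at level one, and use $P(\sigma y)=\sigma P(y)$.

For (d), the map from the $m(d+2)+1$ weights to the fitted values is definable in the real exponential field, which is o-minimal [7]. By (F3), $\dim M<N$. The bias is continuous in $\theta$, so by (a) it is nonzero for some choice of target weights. By (F1), it is an analytic function of those weights. Its zero set therefore has measure zero. ■
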